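# Gaussian quadratic feasibility for every right-hand side, up to the last equation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $A_1,\dots,A_m$ be independent Gaussian Hermitian $n\times n$ matrices. For $m\ge 2n$, the system $\langle A_ix,x\rangle=c_i$ is infeasible for almost every $c$. We prove that for $m=2n-1$, with probability at least $1-\exp(-n^{1.1})$, it is feasible for all $c$ simultaneously, and every $c\neq0$ has at least $2^{n-o(n)}$ solutions modulo phase. Likewise, a Gaussian quadratic map $\mathbb R^n\to\mathbb R^n$ is onto with the same probability. The main step is a super-exponential lower tail bound for the number of real solutions of a square system.**

## I. Introduction

The quadratic feasibility problem asks for a vector on which given quadratic forms take given values. Thaker, Dasarathy and Nedić [1] studied it for Gaussian Hermitian matrices with $m\ge Cn$, where the values come from a hidden signal. Feasibility is then part of the model. We ask, for the same ensemble, when *every* right-hand side is feasible.

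A vector in $\mathbb C^n$ has $2n-1$ real degrees of freedom modulo phase, so $m\le 2n-1$ is necessary. No dimension count can be sufficient. If $A_1$ is positive definite, which is an open condition, then half of all right-hand sides are infeasible.

Below the critical size there is a shortcut. If the homogeneous system has a solution at which the Jacobian is onto, then the image of the quadratic map is a cone containing a neighborhood of the origin, so it is everything. For the square system, $m=2n-1$, the homogeneous system almost surely has no nonzero solution. Each direction of $c$ then needs its own solution. A union bound over directions requires a failure probability below $e^{-Cn\log n}$, which is far beyond the known variance estimates.

We prove such a bound. It follows that a square Gaussian quadratic map is onto, and that it covers every nonzero target exponentially many times, with the best possible exponent. One more equation reduces the image to a null set.

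The proof compares two random systems. One is conditioned to have few solutions. The other has a planted solution with an unusually well conditioned Jacobian. If the first event is not extremely rare, the two systems can be coupled so that they are close. We choose a coupling that reveals the equations one at a time, which prevents their difference from aligning with the weak directions of the Jacobian. The solutions of the planted system then survive in the conditioned one, a contradiction.

## II. Related works

Dines [2] proved that the image of two quadratic forms is convex. Barvinok and Rudelson [3] gave a checkable criterion for feasibility, which random systems satisfy when $m\le\gamma\sqrt n$ for a constant $\gamma>0$. They noted how little is known about solvability with high probability. Hsieh and Kothari [4] showed that the basic semidefinite relaxation of a random real system stays feasible until $m\approx n^2/4$, so that relaxation does not detect the true threshold.

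The mean number of real solutions of a square Gaussian system is classical [5]. The closest earlier result is due to Subag [6], who proved by a variance estimate that this number concentrates as $n\to\infty$. This gives solvability of one homogeneous real system with probability $1-o(1)$. Together with the shortcut above, it gives surjectivity for $m\le n-1$ in the real case. It does not give surjectivity for $m=n$, a count that is uniform in $c$, or a super-exponential bound. Montanari and Subag [7] study satisfiability and algorithms for underdetermined systems with a random right-hand side.

On the other side of the threshold, $2n$ generic measurements determine almost every complex signal [8]. Xu [9] recently showed that $2n-1$ rank-one measurements never do so.

Three ideas in our proof are borrowed. Many nearly orthogonal witnesses improve Gaussian concentration, as in the work of Subag [10] and of Huang and Sellke [11] on spherical spin glasses. Comparison with a planted model is standard for random constraint satisfaction [12]. The use of transport inequalities for concentration goes back to Marton [13] and Talagrand [14]. These ideas naturally produce approximate solutions. The additional work here is to obtain exact solutions when there is no spare dimension.

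Sections III and IV give the setting and the results. Section V constructs the planted model, and Section VI proves the theorems. The appendix proves the two main lemmas.

## III. Problem structure

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. Given self-adjoint matrices $A_i$ and $c\in\mathbb R^m$, the problem is

$$\text{find } x\in\mathbb F^n\quad\text{s.t.}\quad x^HA_ix=c_i,\quad i=1,\dots,m.\tag{P1}$$

Write $\mathcal M(x)=(x^HA_ix)_{i\le m}$. Two vectors are *equivalent* if they differ by a scalar of modulus one.

### A. Notation

Let $\mathbf H$ be the real space of self-adjoint $n\times n$ matrices over $\mathbb F$, with $\langle A,B\rangle=\operatorname{tr}AB$, and let $\mathbf H_0$ be its traceless subspace. A *Gaussian matrix* is a standard Gaussian vector in $\mathbf H$. For $\mathbb F=\mathbb C$ this is the ensemble of [1]. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a tuple of matrices, $\|A\|_F^2=\sum_i\|A_i\|_F^2$.

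We regard $\mathbb F^n$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}u^Hv$. Spans and projections are real, except that $x^\perp=\{h:x^Hh=0\}$. Put

$$N=\beta(n-1)=\dim_{\mathbb R} x^\perp,\qquad \ell=\log n,\qquad M_n=2^{N/2-n/\ell^3}.$$

Throughout, $n$ exceeds an absolute constant and $C$ denotes absolute constants. All $o(1)$ terms are uniform in the other parameters.

## IV. Main Results

**Theorem 1.** *Let $A_1,\dots,A_m$ be independent Gaussian matrices with $m=N+1$, that is, $m=2n-1$ over $\mathbb C$ and $m=n$ over $\mathbb R$. With probability at least $1-\exp(-n^{1.1})$, problem (P1) has at least $M_n$ inequivalent solutions for every $c\in\mathbb R^m\setminus\{0\}$.*

The exponent $N/2$ is optimal even for one fixed $c$. The line through a solution satisfies $N$ independent homogeneous Gaussian equations. By the Kac–Rice formula, the mean number of such lines is $2^{N/2}$ over $\mathbb R$ and $2^{1-n}\binom{2n-2}{n-1}\le2^{N/2}$ over $\mathbb C$.

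**Corollary 1.** *If $m\le N+1$, then $\mathcal M$ is onto with probability at least $1-\exp(-n^{1.1})$. If $m\ge N+2$, its image has measure zero.*

For the first claim, add independent equations and apply Theorem 1. For the second, note that every value of $\mathcal M$ is attained on $\{x:x_1\in\mathbb R\}\cong\mathbb R^{N+1}$.

The last equation can instead prescribe the norm.

**Theorem 2.** *Let $A_1,\dots,A_N$ be independent Gaussian matrices. With probability at least $1-n^{-n}$, problem (P1) has at least $M_n$ inequivalent solutions of unit norm for every $c$ with $\|c\|\le\sqrt n/\ell^{49}$.*

The radius is optimal up to the logarithms, since $\max_{\|x\|=1}\|\mathcal M(x)\|\le C\sqrt n$ with high probability.

Both theorems follow from one estimate.

**Definition 1.** A tuple $A=(A_0,\dots,A_N)\in\mathbf H^{N+1}$ is *rich* if, for every $A'\in\mathbf H^{N+1}$ with $\|A'-A\|_F\le n^{-2}$, at least $M_n$ lines $\mathbb Fy$ satisfy

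$$y^HA'_iy=0\quad(1\le i\le N),\qquad y^HA'_0y>0.\tag{1}$$

Richness is a semialgebraic condition. It is unchanged when $A_1,\dots,A_N$ are mixed by a real orthogonal matrix.

**Theorem 3.** *Let $n^{-1/2}\le\delta\le\ell^{-48}$. Let $\tau_0,\dots,\tau_N$ be real numbers with $|\tau_0|\le n^{1/5}$ and $\sum_{i\ge1}\tau_i^2\le\delta^2n$. If $G_0,\dots,G_N$ are independent standard Gaussian vectors in $\mathbf H_0$, then $(G_i-\tau_iI)_{i=0}^N$ is rich with probability at least $1-\exp(-n\delta^{-1/4}\ell^{-10})$.*

These are existence results and give no efficient algorithm. We do not claim that the exponent $1.1$ is sharp. It cannot exceed $2$, because $A_1\succ0$ with probability at least $e^{-Cn^2}$.

## V. Properties of the planted mapping

Fix the data of Theorem 3. By orthogonal mixing, assume $\tau_1=\dots=\tau_{N-1}=0$. Set

$$\kappa=\sqrt{1-1/n},\qquad a=\tau_N/\kappa,\qquad \sigma=n^{-2},$$

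$$d=\lfloor\sqrt n/\ell^2\rfloor,\qquad \epsilon=\ell\,\delta^{1/8}n^{-1/4},\qquad R=\sqrt n\,\delta^{-1/8}\ell^{-5}.$$

The claimed failure probability is $e^{-R^2}$, and

$$R\ge\sqrt n\,\ell,\qquad \epsilon R\le2\sqrt d\,\ell^{-3},\qquad n^{-5/16}\le\epsilon\le n^{-1/4},\qquad |a|\le2\delta\sqrt n\le d.\tag{2}$$

### A. The planted model

For a unit vector $x$ and $h\in x^\perp$, define

$$Y_x=\frac{xx^H-I/n}{\kappa},\qquad D_xh=\frac{xh^H+hx^H}{\sqrt2}.$$

Then $Y_x$ is a unit vector in $\mathbf H_0$, and $D_x:x^\perp\to\mathbf H_0$ is an isometry whose range is orthogonal to $Y_x$. Write $D_x^*$ for its adjoint.

Draw $x$ uniformly from the unit sphere. Independently, draw standard Gaussian vectors $H_0,\dots,H_N$ in $\mathbf H_0$. Put $\xi_i=\langle H_i,Y_x\rangle$ and $H_i'=H_i-(1-\sigma)\xi_iY_x$. Define $G=(G_0,\dots,G_N)$ as follows, writing $g_i=D_x^*G_i$.

1. Set $G_0=H_0+\sqrt d\,Y_x$, and $G_i=H_i'$ for $1\le i\le N-d$.
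2. Let $T_x$ be the orthogonal complement of $g_1,\dots,g_{N-d}$ in $x^\perp$. Draw a uniform orthonormal basis $v_1,\dots,v_d$ of $T_x$.
3. Set $G_{N-d+l}=H'_{N-d+l}+\mu_l$ for $1\le l\le d$, where $\mu_l=4\sqrt d\,D_xv_l+a\mathbf 1_{l=d}Y_x$.

Thus $x$ nearly satisfies (1) for the matrices $G_i-\tau_iI$. The shifts in step 3 improve the conditioning of the Jacobian.

Let $\gamma$ be the standard Gaussian measure on $\mathbf H_0^{N+1}$. Let $\nu$ be the law of the planted $G$, and $\pi_G$ the conditional law of $x$ given $G$. The measure $\nu$ has a positive density. By convexity and the chain rule for relative entropy,

$$\mathrm{KL}(\nu\|\gamma)\le N\log(1/\sigma)+\tfrac12(d+16d^2+a^2)\le Cn\ell.\tag{3}$$

### B. Equidistribution

The planted matrices reveal little about the position of $x$.

**Lemma 1.** *With probability $1-o(1)$ over $G\sim\nu$, both of the following hold.*

*(a) $\int(x^HBx)^2\,d\pi_G(x)\le\epsilon^4\|B\|_F^2$ for every $B\in\mathbf H_0$.*

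*(b) $(\pi_G\otimes\pi_G)\{(x,y):|x^Hy|^2\ge1-4\epsilon^2\}\le1/(4M_n)$.*

The proof is in Appendix VII-A.

### C. Stability

Define $J:x^\perp\to\mathbb R^N$ by $(Jh)_i=\langle g_i,h\rangle$ for $1\le i\le N$. Let $\Pi_j$ be the projection onto the span of $g_1,\dots,g_j$, and put

$$\|h\|_*^2=d\|h\|^2+\sum_{j=1}^{N-d}\|\Pi_jh\|^2,\qquad \|z\|_J=\|J^{-1}z\|_*.$$

Write $\|z\|_J=\|Wz\|$ with $W$ a positive definite $N\times N$ matrix. The form $\|\cdot\|_*^2$ has eigenvalues $d+1,\dots,N$, together with $d$ repeated $d$ times. Hence the ellipsoid

$$\mathcal K=\{h\in x^\perp:\|h\|_*\le\epsilon\sqrt d\}$$

has Euclidean radius $\epsilon$ and Gaussian width at most $C\epsilon\sqrt{d\ell}$.

Call a random sequence $(z_j)$ *adapted* if $z_j$ is a function of $x,G_0,\dots,G_j$. Although $W$ can be large, it magnifies adapted sequences only by a logarithmic factor.

**Lemma 2.** *There is an event $\mathcal E$ of probability $1-o(1)$, determined by $x$ and $J$, on which $J$ is invertible and $\|(0,\dots,0,1)\|_J\le2$, such that:*

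*(a) $\mathbb E\,\mathbf 1_{\mathcal E}\|z\|_J^2\le C\ell^2\,\mathbb E\|z\|^2$ for every adapted $z\in\mathbb R^N$;*

*(b) $\mathbb E\,\mathbf 1_{\mathcal E}\|W\|_F^2\le Cn\ell^2$ and $\mathbb E\,\mathbf 1_{\mathcal E}\|W\|^2\le Cn/d$.*

The proof is in Appendix VII-B.

## VI. High probability bounds

We use the following form of Talagrand's inequality [14], [15]. For a probability measure $\mu\ll\gamma$, let $S_\mu$ be the increasing triangular (Knothe–Rosenblatt) map from $\gamma$ to $\mu$. Its $j$th coordinate depends only on the first $j$ input coordinates, and

$$\int\|S_\mu(w)-w\|^2\,d\gamma(w)\le2\,\mathrm{KL}(\mu\|\gamma).\tag{4}$$

This is the one-dimensional inequality summed by the chain rule. If $\mu$ has a positive density, then $S_\mu$ has a triangular inverse almost everywhere.

### A. Proof of Theorem 3

Let $\mathcal B$ be the set of $G'\in\mathbf H_0^{N+1}$ for which $(G'_i-\tau_iI)_i$ is not rich. Suppose that $\gamma(\mathcal B)\ge e^{-R^2}$.

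*Step 1: coupling.* Order the coordinates matrix by matrix. Draw $(x,G)$ from the planted model and put

$$G'=S_{\gamma(\cdot|\mathcal B)}\big(S_\nu^{-1}(G)\big),\qquad B=G'-G.$$

Then $G'\in\mathcal B$ almost surely, and $B_j\in\mathbf H_0$ is a function of $G_0,\dots,G_j$. By (2), (3) and (4), $\mathbb E\|B\|_F^2\le CR^2$.

*Step 2: the displacement is small near $x$.* Consider the adapted vectors

$$z_j=(x^HB_jx,\ \epsilon B_jx,\ \epsilon^2B_j)\in\mathbb R\times\mathbb F^n\times\mathbf H,\qquad 0\le j\le N.$$

For $y=x+h$ with $h\in\mathcal K$, the number $y^HB_jy$ is the inner product of $z_j$ with $(1,2h/\epsilon,hh^H/\epsilon^2)$. The latter vector has norm at most $\sqrt6$.

Suppose $G$ satisfies Lemma 1(a). Applying it to the traceless part of $B_j^2$ gives

$$\int\|B_jx\|^2d\pi_G\le(1/n+\epsilon^2)\|B_j\|_F^2\le2\epsilon^2\|B_j\|_F^2.$$

Hence $\int\sum_j\|z_j\|^2d\pi_G\le4\epsilon^4\|B\|_F^2$. By Markov's inequality, with probability $1-o(1)$,

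$$\sum_{j=0}^N\|z_j\|^2\le\epsilon^4R^2\ell.\tag{5}$$

Replace $z_j$ by zero whenever $\sum_{i\le j}\|z_i\|^2$ exceeds this bound. The new sequence is adapted, always satisfies (5), and equals the old one with probability $1-o(1)$. Apply Lemma 2(a) to each of its real coordinates and sum. The Markov and Cauchy–Schwarz inequalities then give, with probability $1-o(1)$,

$$\sup_{h\in\mathcal K}\big\|(y^HB_iy)_{i=1}^N\big\|_J\le C\epsilon^2R\ell^2.\tag{6}$$

*Step 3: an exact solution near $x$.* Let $A'_i=G_i'-\tau_iI+E_i$, where $\|E\|_F\le n^{-2}$. None of the probabilistic events below depends on $E$. For $i\ge1$, decompose orthogonally

$$G_i=(a\mathbf 1_{i=N}+\sigma\xi_i)Y_x+D_xg_i+\tilde G_i.$$

Then $\tilde G_ix=0$. Given $x$ and $J$, the $\tilde G_i$ are independent standard Gaussian vectors in a subspace of $\mathbf H_0$. For $y=x+h$, expansion gives

$$y^HA_i'y=\sqrt2\,(Jh)_i+\Phi_i(h),$$

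$$\Phi_i(h)=y^HB_iy+h^H\tilde G_ih-\mathbf 1_{i=N}\frac a\kappa\|h\|^2+y^H(E_i+\sigma\xi_iY_x)y.$$

We bound the four terms in $\|\cdot\|_J$, uniformly on $\mathcal K$. The first is bounded by (6).

The supremum of the second is the supremum of the Gaussian process $\sum_iw_i\langle\tilde G_i,hh^H\rangle$, where $h\in\mathcal K$ and $w$ ranges over the image of the unit ball under $W$. The $L^2$ increments of this process are at most

$$\epsilon^2\|w-w'\|+2\epsilon\|W\|\,\|h-h'\|.$$

By the Sudakov–Fernique inequality, the conditional mean of the supremum is at most $C\epsilon^2(\|W\|_F+\|W\|\sqrt{d\ell})$. By Lemma 2(b), the supremum is at most $\epsilon^2\sqrt n\,\ell^2$ with probability $1-o(1)$.

On $\mathcal E$, the third term has norm at most $Cd\epsilon^2$. With probability $1-o(1)$ we have $\sum_i\xi_i^2\le4N$ and $\|W\|\le\sqrt n$, and then the fourth has norm at most $C/n$.

By (2), with probability $1-o(1)$ and for all $E$ at once,

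$$\sup_{h\in\mathcal K}\|\Phi(h)\|_J\le C\epsilon^2R\ell^2\le C\epsilon\sqrt d/\ell\le\epsilon\sqrt d.$$

The continuous map $h\mapsto-J^{-1}\Phi(h)/\sqrt2$ therefore sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $h$, and $y=x+h$ satisfies the equations in (1).

*Step 4: the sign.* With probability $1-o(1)$, we have $x^HG_0x\ge\sqrt d/2$ and $\|G_0\|\le C\sqrt n$. Using (5) and (2),

$$y^HA_0'y\ge\tfrac12\sqrt d-C\epsilon\sqrt n-2|\tau_0|-\sqrt6\,\|z_0\|-2n^{-2}>0.$$

*Step 5: counting.* By Fubini's theorem, we can fix $G$ such that $G'\in\mathcal B$, Lemma 1(b) holds, and Steps 3 and 4 succeed on a set $X$ of vectors $x$ with $\pi_G(X)\ge1/2$.

Since $G'\in\mathcal B$, for some admissible $E$ the system (1) has only $M'<M_n$ solution lines. Assign each $x\in X$ to one of these lines at angle at most $\epsilon$ from it. Two vectors $x,x'$ assigned to the same line satisfy $|x^Hx'|^2\ge\cos^2(2\epsilon)\ge1-4\epsilon^2$. By Cauchy–Schwarz, such pairs have measure at least $1/(4M')$. This contradicts Lemma 1(b). ∎

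### B. Proofs of Theorems 1 and 2

For $m\le N+1$ Gaussian matrices, put $t_i=\operatorname{tr}A_i/n$. The vector $t$ is independent of the traceless parts, and $n\|t\|^2$ has the $\chi^2_m$ law. Hence

$$\mathbb P(\|t\|\ge r)\le2^ne^{-nr^2/4}.\tag{7}$$

*Proof of Theorem 1.* Take an $n^{-4}$-net of the unit sphere of $\mathbb R^m$ of size at most $e^{Cn\ell}$. For each $\omega$ in the net, fix an orthogonal matrix $O_\omega$ with first row $\omega$. The mixed tuple $O_\omega A$, indexed from $0$ to $N$, again consists of independent Gaussian matrices.

Condition on $t$, and apply (7) with $r=n^{0.06}$ and Theorem 3 with $\delta=n^{-0.44}$. The failure probability for each $\omega$ is at most $2\exp(-n^{1.11}\ell^{-10})$. Also $\mathbb P(\|A\|_F>n^2)\le e^{-n^3}$. So, with probability at least $1-\exp(-n^{1.1})$, all the tuples $O_\omega A$ are rich and $\|A\|_F\le n^2$.

Given $c\ne0$, choose $\omega$ within $n^{-4}$ of $c/\|c\|$. A plane rotation gives an orthogonal $O$ with first row $c/\|c\|$ and $\|O-O_\omega\|\le n^{-4}$. Then $A'=OA$ is within $n^{-2}$ of a rich tuple. For this $A'$, condition (1) says that $\mathcal M(y)$ is a positive multiple of $c$. Each of the solution lines therefore contains a solution of (P1). ∎

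*Proof of Theorem 2.* Take $\delta=\ell^{-48}$, an auxiliary traceless Gaussian matrix $A_0$, and an $n^{-3}$-net of the ball of right-hand sides, of size at most $e^{Cn\ell}$. Use (7) with $r=\delta\sqrt n/2$. For each $c$ in the net, apply Theorem 3 with $\tau_0=0$ and $\tau_i=c_i-t_i$; it fails with probability at most $e^{-n\ell^2}$.

Thus, with probability at least $1-n^{-n}$, the tuple $(A_0,A_1-c_1I,\dots,A_N-c_NI)$ is rich for every $c$ in the net. Moving $c$ by $n^{-3}$ moves this tuple by less than $n^{-2}$. Finally, a unit vector with $y^H(A_i-c_iI)y=0$ for all $i$ solves (P1). ∎

## VII. Appendix

### A. Proof of Lemma 1

Let $L_x$ be the density of $G$ given $x$, with respect to $\gamma$. Put $K(x,y)=\mathbb E_\gamma L_xL_y$. We show that $K$ is close to $1$ for typical pairs. Integrals over $x$ and $y$ use the uniform probability measure.

The density $L_y$ does not depend on the phase of $y$, so assume $y^Hx=\sqrt q\ge0$. Put $\theta=1-\sigma^2$. Direct calculation gives

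$$\rho:=\langle Y_x,Y_y\rangle=\frac{q-1/n}{1-1/n}\in[-2/n,\,q],\qquad |\langle D_xh,Y_y\rangle|\le2\sqrt q\,|h^Hy|,$$

$$\langle D_xh,D_yh'\rangle=\sqrt q\,\langle h,h'\rangle+\operatorname{Re}\big[(h^Hy)(h'^Hx)\big].\tag{8}$$

*1) Three elementary facts.* First, let $f$ and $f'$ be the densities, relative to the standard Gaussian, of

$$\mathcal N(\mu,\ \mathrm{Id}-\theta Y_x\otimes Y_x)\quad\text{and}\quad\mathcal N(\mu',\ \mathrm{Id}-\theta Y_y\otimes Y_y).$$

With $b=\langle\mu',Y_x\rangle$ and $b'=\langle\mu,Y_y\rangle$,

$$\mathbb E ff'=(1-\theta^2\rho^2)^{-1/2}\exp\left(\langle\mu,\mu'\rangle-\frac{\theta(b^2+b'^2-2\theta\rho bb')}{2(1-\theta^2\rho^2)}\right).\tag{9}$$

To check this, write $f(H)=\mathbb E_w\exp(\langle H,w\rangle-\langle w,w\rangle/2)$ with $w=\mu+\sqrt{-\theta}\,\zeta Y_x$, where $\zeta$ is standard normal and the inner product is extended bilinearly. Then $\mathbb Eff'=\mathbb Ee^{\langle w,w'\rangle}$, which is a two-dimensional Gaussian integral. The fraction in (9) is nonnegative, and it is at most $b^2+b'^2$ when $|\rho|\le1/2$.

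Second, for $O$ Haar distributed on $O(d)$ and any matrix $\Theta$,

$$1\le\mathbb E\,e^{\operatorname{tr}O\Theta}\le e^{3\|\Theta\|_F^2/(2d)}.\tag{10}$$

Indeed, the polar decomposition $Z=O|Z|$ of a matrix with independent standard normal entries gives $\mathbb E[Z\mid O]=sO$, where $s=\mathbb E\operatorname{tr}|Z|/d$. Since $\mathbb E\operatorname{tr}|Z|^2=d^2$ and $\mathbb E\operatorname{tr}|Z|^4\le3d^3$, Hölder's inequality gives $s^2\ge d/3$. Both bounds now follow from Jensen's inequality.

Third, let $\zeta_{k,s}$ be the squared length of the projection of a uniform unit vector in $\mathbb R^s$ onto $k$ coordinates. Its product with an independent $\chi_s^2$ variable is $\chi_k^2$. So Jensen's inequality gives, for $0\le t<s/2$,

$$\mathbb Ee^{t\zeta_{k,s}}\le(1-2t/s)^{-k/2},\qquad \mathbb P(\zeta_{k,s}\ge u)\le2^{k/2}e^{-su/4}.\tag{11}$$

For uniform $x,y$, the overlap $q$ has the law of $\zeta_{\beta,\beta n}$. Its density $\varphi$ satisfies $\varphi(q)\le Nq^{-1/2}(1-q)^{N/2-1}$.

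*2) A formula for $K$.* Let $Q$ be the law under which $G_1,\dots,G_{N-d}$ are independent centered Gaussian vectors with covariance

$$\Sigma=\big(\mathrm{Id}+(\sigma^{-2}-1)(Y_x\otimes Y_x+Y_y\otimes Y_y)\big)^{-1}.$$

Its density is the normalized product of the two likelihoods of these matrices. Let $P_x,P_y$ be the projections onto the resulting spaces $T_x,T_y$. Let $(v_l)$ and $(v'_l)$ be independent uniform orthonormal bases of these spaces. Put

$$\eta^2=\sum_l|v_l^Hy|^2+\sum_l|v_l'^Hx|^2.$$

This quantity does not depend on the bases. It is a sum of at most four terms of the form $\|P_xe\|^2$ or $\|P_ye\|^2$, with $e$ a fixed unit vector. In particular $\eta^2\le4$.

Apply (9) to each matrix, with $\theta$ replaced by $0$ for $G_0$. This gives $K=\mathbb E_Qk$, where

$$k=(1-\theta^2\rho^2)^{-N/2}e^{(d+a^2)\rho}\;\mathbb E_{v,v'}\exp\Big(16d\sum_l\langle D_xv_l,D_yv_l'\rangle+\Xi-\Psi\Big).$$

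Here $\Xi=4a\sqrt d\,(\langle D_xv_d,Y_y\rangle+\langle D_yv'_d,Y_x\rangle)$, and $\Psi\ge0$ is the sum of the fractions in (9). By (8),

$$|\Xi|\le C|a|\sqrt{dq}\,\eta,\qquad \Psi\le C(a^2\rho^2+dq)\ \text{ if }|\rho|\le1/2.$$

The sum over $l$ has the law of $\operatorname{tr}O\Theta$, where $\Theta$ is the matrix of the bilinear form $\langle D_xh,D_yh'\rangle$ on $T_x\times T_y$. By (8), $\|\Theta\|_F^2\le2q\operatorname{tr}P_xP_y+2\eta^4$. Therefore (10) and $|a|\le d$ give, for all $q$,

$$K\le(1-\theta^2\rho^2)^{-N/2}e^{C(d^2q+d)}.\tag{12}$$

For $q\le n^{-1/2}$ they also give $|\log k|\le\Omega$, where

$$\Omega=C\Big(N\rho^2+(d+a^2)|\rho|+dq\,(1+\operatorname{tr}P_xP_y)+d\eta^4+|a|\sqrt{dq}\,\eta\Big).\tag{13}$$

*3) Large overlaps.* Let $q>n^{-1/2}$. Then $0\le\rho\le q$ and $(1-q)^{N/2-1}\le\sigma^{-2}(1-\theta q)^{N/2}$. Absorbing powers of $n$ into $e^{Cd}$, we get from (12)

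$$K\varphi(q)\le(1+\theta q)^{-N/2}e^{C(d^2q+d)}.$$

Since $d^2=o(n)$ and $n\epsilon^2\le d^2$, it follows that

$$\iint_{q>n^{-1/2}}(K+1)\le e^{-\sqrt n/C},\qquad \iint_{q\ge1-4\epsilon^2}K\le2^{-N/2}e^{Cd^2}.\tag{14}$$

*4) The spaces $T_x$ and $T_y$.* Let $q\le n^{-1/2}$, and let $P$ be the projection onto the span of $Y_x,Y_y$. Then $\mathrm{Id}-P\preceq\Sigma\preceq\mathrm{Id}$, and (8) gives $\|PD_xh\|^2\le8q\|h\|^2$. Under $Q$, the vectors $D_x^*G_i$ thus have covariance $\Lambda^2$ with $\mathrm{Id}/2\preceq\Lambda\preceq\mathrm{Id}$.

Hence $T_x=\Lambda^{-1}T$ for a uniform $d$-dimensional subspace $T$ of $x^\perp$. For $e\in x^\perp$ this implies $\|P_xe\|\le\|P_T\Lambda^{-1}e\|$. The same holds for $y$, so each term of $\eta^2$ is stochastically dominated by $4\zeta_{d,N}$. By (11) and Hölder's inequality, for every fixed $C_1$ and large $n$,

$$\mathbb E_Qe^{C_1d\eta^2}\le2,\qquad Q(\eta^2>64d/N)\le4e^{-d/2}.\tag{15}$$

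Next let $U=x^\perp\cap y^\perp$. Both $D_xU$ and $D_yU$ are orthogonal to $Y_x$ and $Y_y$. By (8), the two $(N-d)$-row Jacobians restricted to $U$ are standard Gaussian matrices with entrywise correlation $\sqrt q$. Let $P'_x,P'_y$ be the projections onto their kernels $T_x\cap U$ and $T_y\cap U$, which have dimension $d-\beta$.

These projections are the same function of the two matrices. Correlation $\sqrt q$ multiplies the Hermite component of degree $j$ by $q^{j/2}$, so

$$\mathbb E_Q\operatorname{tr}P'_xP'_y\le\|\mathbb E_QP_x'\|_F^2+\sqrt q\,d\le\frac{d^2}{N-\beta}+\sqrt q\,d.$$

Both $P_x-P'_x$ and $P_y-P'_y$ are projections of rank $\beta$. Therefore

$$\mathbb E_Q\operatorname{tr}P_xP_y\le C\qquad\text{if }q\le\ell^2/n.\tag{16}$$

*5) Small overlaps.* For $q\le n^{-1/2}$, formula (13) gives $\Omega\le C(1+d^2q+d\eta^2)$. By (11) and (15),

$$\iint_{q\le n^{-1/2}}\mathbb E_Qe^{2\Omega}\le C.$$

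Let $\mathcal T$ be the event that $q\le\ell^2/n$ and $\eta^2\le64d/N$. Its complement within $\{q\le n^{-1/2}\}$ has probability at most $e^{-\ell^2/C}$. By Cauchy–Schwarz, that complement contributes at most $e^{-\ell^2/C}$ to $\iint\mathbb E_Q|k-1|$.

On $\mathcal T$ we have $\Omega=o(1)$, so $|k-1|\le2\Omega$. For $q\le\ell^2/n$, (13), (16) and (2) give

$$\mathbb E_Q\mathbf 1_{\mathcal T}\Omega\le C\left(\frac{\ell^4}n+\frac{(d+a^2)\ell^2}n+\frac{d^3}{n^2}+\frac{|a|d\ell}n\right)\le C\delta.$$

Let $p=\dim\mathbf H_0\ge n^2/3$. Combining these estimates with (14),

$$\iint\big|\rho^2-1/p\big|\,|K-1|\le C\ell^4\delta/n^2.\tag{17}$$

*6) Conclusion.* Put $\mathcal Y_x=Y_x\otimes Y_x-\mathrm{Id}/p$. Conjugation acts irreducibly on $\mathbf H_0$, so $\int\mathcal Y_x\,dx=0$. Also $\langle\mathcal Y_x,\mathcal Y_y\rangle=\rho^2-1/p$.

The density of $\nu$ is $Z=\int L_x\,dx$, and $d\pi_G=L_x\,dx/Z$. Hence

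$$\mathbb E_\nu\Big\|\int\mathcal Y_x\,d\pi_G\Big\|_F=\mathbb E_\gamma\Big\|\int\mathcal Y_xL_x\,dx\Big\|_F\le\Big(\iint(\rho^2-1/p)(K-1)\Big)^{1/2}.$$

By (17), this is at most $C\ell^2\sqrt\delta/n=C\epsilon^4/\ell^2$. Since $1/p=o(\epsilon^4)$ and $x^HBx=\kappa\langle B,Y_x\rangle$, Markov's inequality proves (a).

In the same way, (14) shows that the square root of the probability in (b) has $\nu$-mean at most $(2^{-N/2}e^{Cd^2})^{1/2}$. This is $o(M_n^{-1/2})$ because $d^2\le n/\ell^4$. Markov's inequality proves (b). ∎

### B. Proof of Lemma 2

For $j\le N-d$, put $k_j=N-j+1$ and $\bar g_j=g_j-\Pi_{j-1}g_j$. Let $J_j$ consist of the first $j$ rows of $J$, and let $J''$ consist of its last $d$ rows. Let $\mathcal E$ be the event that

- $\|\bar g_j\|^2\ge k_j/2$ for all $j\le N-d$, and
- $\|J''w\|\ge\sqrt d\,\|w\|$ for all $w\in T_x$.

The variable $\|\bar g_j\|^2$ is $\chi^2_{k_j}$ with $k_j>d$. In the basis $(v_l)$, the restriction of $J''$ to $T_x$ is $4\sqrt d\,I$ plus a standard Gaussian $d\times d$ matrix. The latter has norm at most $3\sqrt d$ with probability $1-o(1)$. So $\mathbb P(\mathcal E)=1-o(1)$, and $J$ is invertible on $\mathcal E$.

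For $z\in\mathbb R^N$, let $h_j=J_j^+(z_1,\dots,z_j)$ be the least-norm solution of the first $j$ equations. Then $h_j=\Pi_jJ^{-1}z$. Moreover $J^{-1}z=h_{N-d}+w$, where $w\in T_x$ and $J''w=(z_i)_{i>N-d}-J''h_{N-d}$. On $\mathcal E$, therefore,

$$\|z\|_J^2\le\sum_{j\le N-d}\|h_j\|^2+d\|h_{N-d}\|^2+2\|z\|^2+2\|J''h_{N-d}\|^2.\tag{18}$$

In particular, $\|(0,\dots,0,1)\|_J\le\sqrt2$.

*Proof of (a).* For $j\le N-d$, replace $z_j$ by zero when $\|\bar g_j\|^2<k_j/2$. This preserves adaptedness and changes nothing on $\mathcal E$. With $h_0=0$, the Gram–Schmidt process gives

$$\|h_j\|^2=\|h_{j-1}\|^2+\frac{(z_j-\langle g_j,h_{j-1}\rangle)^2}{\|\bar g_j\|^2}.$$

Condition on $x,G_0,\dots,G_{j-1}$. By adaptedness, this fixes $h_{j-1}$. Then $\langle g_j,h_{j-1}\rangle$ is centered normal with variance $\|h_{j-1}\|^2$ and is independent of $\bar g_j$. Also $\mathbb E\|\bar g_j\|^{-2}=1/(k_j-2)$.

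Put $u_j=\mathbb E\|h_j\|^2$. The inequality $(s-t)^2\le(1+\ell)s^2+(1+1/\ell)t^2$ gives

$$u_j\le\Big(1+\frac{1+1/\ell}{k_j-2}\Big)u_{j-1}+\frac{2(1+\ell)}{k_j}\,\mathbb Ez_j^2.$$

By Bernoulli's inequality and telescoping,

$$\prod_{i<l\le j}\Big(1+\frac{1+1/\ell}{k_l-2}\Big)\le\Big(\frac{k_i-2}{k_j-2}\Big)^{1+1/\ell}\le C\,\frac{k_i}{k_j}.$$

Thus $u_j\le C\ell\,\mathbb E\|z\|^2/k_j$.

The shifts in the last $d$ rows lie in $T_x$. On the orthogonal complement of $T_x$, the map $J''$ is therefore standard Gaussian given $x,G_0,\dots,G_{N-d}$. Hence $\mathbb E\|J''h_{N-d}\|^2=d\,u_{N-d}$. Substituting into (18) proves (a).

*Proof of (b).* Applying (a) to the $N$ coordinate vectors gives the bound on $\|W\|_F$.

For the operator norm we use the following estimates from [16, Sec. 10]. If $Z$ is a standard Gaussian $j\times N$ matrix with $j\ge2$ and $s=N-j\ge4$, then

$$\mathbb E\|Z^+\|_F^2=\frac j{s-1},\qquad \mathbb P\Big(\|Z^+\|\ge\frac{e\sqrt N}{s+1}\,t\Big)\le t^{-(s+1)}\quad(t\ge1).$$

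So $\mathbb E\|J_j^+\|^2\le CN/k_j^2$; the case $j=1$ is immediate. Chevet's inequality and Gaussian concentration then give

$$\mathbb E\|J''J_{N-d}^+\|^2\le C\,\mathbb E\big(d\|J_{N-d}^+\|^2+\|J_{N-d}^+\|_F^2\big)\le CN/d.$$

Take the supremum over unit $z$ in (18), term by term. Since $\sum_{j\le N-d}N/k_j^2\le N/d$, we obtain $\mathbb E\,\mathbf 1_{\mathcal E}\|W\|^2\le Cn/d$. ∎

## VIII. Applications

### A. Identifiability and the least-squares loss

Take $\mathbb F=\mathbb C$ and $m=2n-1$. On the event of Theorem 1, the loss $\sum_i(x^HA_ix-c_i)^2$ of [1] has minimum zero for every $c$. For $c\ne0$ it has at least $2^{n-o(n)}$ inequivalent global minimizers. In particular, no nonzero signal is determined by its measurements, even if it is chosen after seeing the matrices. With one more measurement, almost every signal is determined [8].

### B. Hidden convexity

Take $\mathbb F=\mathbb C$ and let $\mathcal R=\{\mathcal M(x):\|x\|=1\}$. The semidefinite relaxation of the unit-norm problem is feasible exactly on $\operatorname{conv}\mathcal R$, which lies in a ball of radius $C\sqrt n$ with high probability when $m\le2n$. For every $m\le2n-2$, Theorem 2 therefore gives, with high probability,

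$$(\log n)^{-50}\operatorname{conv}\mathcal R\subseteq\mathcal R.$$

For $m\ge2n-1$, the set $\mathcal R$ has empty interior.
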